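# Storage and convergence order of first-order methods for unconstrained optimization: nearly matching bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the local minimization of smooth strongly convex functions of $n$ variables by deterministic semialgebraic methods that evaluate the function and its gradient and keep $mn$ real numbers between evaluations. For $8\le m\le n$ we construct a method whose order of convergence per $n$ evaluations is at least $c\,m/\ln m$. We prove that no method has order greater than $C\,m\ln m$, provided that at most $m$ of any $n$ consecutive evaluations return to points much farther from the solution than the best earlier point. In this class the optimal efficiency is therefore $(\ln m+O(\ln\ln m))/n$, whatever model is used, and it is attained without function values. For convex quadratics, with no restriction on the evaluation points, we prove that exact minimization by a semialgebraic procedure using $S$ precomputed numbers and $N$ Hessian–vector products requires $(2S+n)(N+1)\ge n^2$. This is sharp up to a constant factor for $3n\le S\le n^2$.

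*Keywords:* Unconstrained optimization; Limited memory; Conic model; Order of convergence; Lower bound

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

Fix $\kappa>1$ and an integer $r\ge3$. Throughout, $f$ belongs to the class $\mathcal F$ of $C^r$ functions with $I\preceq\nabla^2f\preceq\kappa I$ whose derivatives of orders $3,\dots,r$ have norm at most one. The minimizer is $x^*$. One *evaluation* returns $f(x)$ and $\nabla f(x)$ at one point.

Qu, Zhang and Zhang [16] combine the conic model of Davidon [8] and Sorensen [18] with a nonmonotone trust-region rule. They prefer the conic model because it has more parameters than the quadratic one and interpolates more of the past data. This raises a question about all models at once: how fast can a method converge if it carries a given number of parameters from one evaluation to the next?

For $n=1$ the order of conic interpolation was analysed in [2], and optimal orders for root-finding are given in [5]. In several variables the classical results lie at two extremes. With a full matrix in storage, the multivariate secant method has, for iterates in general position, the order $t$ defined by $t^{n+1}=t^n+1$ [14]. This is about $n/\ln n$ per $n$ evaluations, and Shamanskii's method is comparable [4,17]. With a few vectors in storage, restarted conjugate gradients have order two per $n$ iterations [7]. For limited-memory BFGS the standard guarantee is linear convergence [11], and even full BFGS with exact searches can have Q-order one [10]. Memory lower bounds are known for nonsmooth convex problems, with storage counted in bits [3,12], but they do not concern local order. We know of no earlier result describing how the attainable order grows between the two extremes.

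We use the following definitions. A *scheme* with $N$ evaluations and storage $S$ receives a point $x_0$ and a bound $\varepsilon\ge\|x_0-x^*\|$. It forms a state $z_0=Z(x_0,\varepsilon)\in\mathbb R^S$ and computes

$$z_{k+1}=Z_k\big(z_k,f(x_k),\nabla f(x_k),\varepsilon\big)\in\mathbb R^S,\qquad x_{k+1}=X_k(z_{k+1},\varepsilon) \tag{1.2}$$

for $0\le k<N$. The maps $Z,Z_k,X_k$ are arbitrary semialgebraic maps. This permits arithmetic, comparisons, roots, eigenvalues and the exact solution of quadratic or conic subproblems. Some such condition is needed, since otherwise the digits of many numbers could be interleaved in one. Every evaluated point, including a rejected trial point, is one of the $x_k$.

The scheme has *order $p$ with at most $\nu$ returns* if there are $C_0,\varepsilon_0>0$ such that the following hold whenever $f\in\mathcal F$ and $\|x_0-x^*\|\le\varepsilon\le\varepsilon_0$.

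- The output satisfies $\|x_N-x^*\|\le C_0\varepsilon^p$.
- Among any $n$ consecutive evaluation points (or all of them, if $N<n$), at most $\nu$ are *returns*, meaning that

$$\|x_k-x^*\|>C_0\min_{i<k}\|x_i-x^*\|. \tag{1.3}$$

The constant $C_0$ may depend on the scheme, $n$ and $N$. Thus a method whose error grows by at most a bounded factor per evaluation has no returns, even if it is nonmonotone.

Let $p(N)$ be the supremum of the orders of schemes with $N$ evaluations, storage $mn$ and at most $m$ returns. The optimal order per $n$ evaluations is

$$\rho(n,m)=\limsup_{N\to\infty}p(N)^{n/N}.$$

Since $N$ is arbitrary, information may be carried through any number of iterations.

**Theorem 1.1.** *There are an absolute constant $c>0$ and a constant $C$ depending only on $r$ such that, for $8\le m\le n$,*

$$c\,\frac{m}{\ln m}\le\rho(n,m)\le C\,m\ln m. \tag{1.4}$$

*The lower bound is attained by a method that uses only gradients and has no returns.*

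So $m$ stored vectors allow $n$ evaluations to multiply the number of correct digits by $m$, up to a logarithmic factor. The efficiency, that is, the logarithm of the order per evaluation, is $(\ln m+O(\ln\ln m))/n$. Within this class, function values and the form of the model cannot improve its leading term.

For quadratics the restriction on returns is unnecessary.

**Theorem 1.2.** *Suppose that a procedure computes the minimizer $H^{-1}b$ of $\frac12x^THx-b^Tx$ for all $b\in\mathbb R^n$ and all symmetric $H$ with $I\preceq H\preceq\kappa I$. It receives $b$ and a semialgebraic function $z(H)\in\mathbb R^S$, and it requests $N$ products $Hw$. Each $w$, and the output, is a semialgebraic function of the data received so far. Then*

$$(2S+n)(N+1)\ge n^2. \tag{1.5}$$

*For $3n\le S\le n^2$ there is such a procedure with $N+1\le12n^2/S$.*

The algorithm combines two known ideas. One is Shamanskii's reuse of second-order information [17]. The other is to keep regularly spaced Krylov vectors and recover the action of the rest by a Horner scheme. This was used for recycling Krylov spaces by Neuenhofen and Groß [13] and is related to the method of Paterson and Stockmeyer [15]. We add a fixed scaling that makes the construction stable, uniformly on $\mathcal F$, under perturbations of the Hessian.

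The main contributions are the upper bound in (1.4) and inequality (1.5). The latter is a linear-algebra counterpart of the time–memory tradeoff for inverting permutations [9,19]. Our proofs use algebraically independent data, a classical device of algebraic complexity theory [6].

Section 2 presents the algorithm. Section 3 establishes its order and then proves the bounds for all methods. Section 4 gives numerical values and states what remains open.

## 2. The algorithm

Put

$$\theta=5\sqrt\kappa,\qquad W=\operatorname{diag}(\theta,\theta^2,\dots,\theta^n),\qquad u=(1,\dots,1)^T.$$

At the current iterate $x$, with $g=\nabla f(x)\ne0$, define

$$\Pi(y)=\frac{\|Wy\|}{h}\,W\left[\nabla f\Big(x+h\frac{Wy}{\|Wy\|}\Big)-g\right],\qquad h=\frac{\|g\|}{2\kappa}, \tag{2.1}$$

and $\Pi(0)=0$. This approximates $W\nabla^2f(x)Wy$ at the cost of one evaluation.

**Algorithm LKN** (Limited-memory Krylov–Newton algorithm).

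*Step 0:* Choose $x$ and integers $1\le\ell\le n$ and $J\ge1$. Set $q=\lceil n/\ell\rceil$.

*Step 1:* Evaluate $g=\nabla f(x)$ and set $y_0=u$. For $i=0,\dots,n-1$ compute

$$y_{i+1}=\Pi(y_i),\qquad \mu_{2i}=y_i^Ty_i,\qquad\mu_{2i+1}=y_i^Ty_{i+1}.$$

Keep the numbers $\mu_i$ and the vectors $y_{jq}$ with $0\le jq<n$. They form the *table*.

*Step 2:* Set $c_0=-Wg$ and $c_{i+1}=\Pi(c_i)$ for $0\le i\le q-2$. As these vectors are produced, record

$$\beta_{jq+i}=y_{jq}^Tc_i\qquad(0\le i<q,\ \ jq+i<n).$$

*Step 3:* Solve $Ga=\beta$, where $G=(\mu_{i+j+1})_{0\le i,j<n}$. If $G$ is singular, take $a=0$. Read $a_i$ as zero for $i\ge n$.

*Step 4:* Set $d_{q-1}=\sum_ja_{jq+q-1}y_{jq}$ and

$$d_i=\Pi(d_{i+1})+\sum_ja_{jq+i}y_{jq},\qquad i=q-2,\dots,0.$$

Set $x:=x+Wd_0$.

*Step 5:* If the table has been used $J$ times, go to Step 1. Otherwise evaluate $g=\nabla f(x)$ and go to Step 2.

**Remarks.** (i) The work done with one table is called a *cycle*. It takes $n+J(2q-1)$ evaluations. If $g=0$, the algorithm stays at $x$. Evaluations that are not needed are made at $x$, so that the count is fixed.

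(ii) The table occupies at most $(\ell+2)n$ numbers. The algorithm also keeps $x$, $g$, one working vector, and either $\beta$ or $a$. Its storage is at most $(\ell+6)n$, and all its operations are semialgebraic.

(iii) The upper bound of Section 3 applies to trust-region methods under familiar conditions. Suppose that trial steps from $x$ have length $O(\|\nabla f(x)\|)$, and that a trial point $y$ is rejected only if $f(y)-f(x^*)\ge\frac12(f(x)-f(x^*))$. Then the error grows by at most a bounded factor per evaluation, so there are no returns. In the notation of [16], both conditions hold if $B_k\succ0$, $\|\alpha_k\|\Delta_k<1$ and $c_0\kappa\|B_k^{-1}\|\le\frac12$, for any length of the nonmonotone memory.

## 3. Convergence analysis

### 3.1. The order of Algorithm LKN

The scaling $W$ prevents the Krylov sequence from degenerating.

**Lemma 3.1.** *Let $I\preceq H\preceq\kappa I$, $M=WHW$ and $K=[u,Mu,\dots,M^{n-1}u]$. Then $K$ is nonsingular, and $\|K^{-1}\|$ is bounded in terms of $n$ and $\kappa$.*

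**Proof.** Since $W^2\preceq M\preceq\kappa W^2$, the $i$th smallest eigenvalue $\lambda_i$ of $M$ lies in $[\theta^{2i},\kappa\theta^{2i}]$. Any corresponding unit eigenvector $y$ satisfies

$$\|Wy\|^2\le\lambda_i\le\kappa\theta^{2i},\qquad\|W^{-1}y\|^2\le\kappa/\lambda_i\le\kappa\theta^{-2i}.$$

Hence its coordinates satisfy $|y_j|\le\sqrt\kappa\,\theta^{-|i-j|}\le5^{-|i-j|}$ for $j\ne i$. It follows that $\sum_{j\ne i}|y_j|\le\frac12<|y_i|$, so $u^Ty\ne0$.

Thus no eigenvector is orthogonal to $u$. The eigenvalues are therefore simple, and $K$ is nonsingular by the Vandermonde formula. The uniform bound follows from compactness of the set of matrices $H$. □

**Theorem 3.2.** *There is $C_1=C_1(n,\kappa)$ with the following property. If $f\in\mathcal F$ and a cycle starts with error $e_0\le1/C_1$, then it ends with error at most $(C_1e_0)^Je_0$. Consequently $k$ cycles form a scheme of order $(J+1)^k$ with no returns.*

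**Proof.** Let $H=\nabla^2f(x^*)$, and define $M$ and $K$ as in Lemma 3.1. All implied constants depend only on $n$ and $\kappa$.

Suppose that the current error $e=\|x-x^*\|$ is at most $e_0\le1$. Since $h\le e/2$, the point evaluated in (2.1) has error between $e/2$ and $3e/2$. Lipschitz continuity of the Hessian gives

$$\Pi(y)=My+O(e_0\|y\|).$$

Therefore $y_i=M^iu+O(e_0)$ and $c_i=M^ic_0+O(e_0e)$. Because $M$ is symmetric,

$$G=K^TMK+O(e_0),\qquad\beta=K^Tc_0+O(e_0e).$$

By Lemma 3.1, for small $e_0$ the matrix $G$ is nonsingular and $a=K^{-1}M^{-1}c_0+O(e_0e)$. Step 4 is a Horner scheme, so

$$d_0=\sum_{i<q}M^i\sum_ja_{jq+i}M^{jq}u+O(e_0e)=M^{-1}c_0+O(e_0e).$$

Thus $Wd_0=-H^{-1}g+O(e_0e)$. Since $g=H(x-x^*)+O(e^2)$, the new error is at most $C_1e_0e$. This is at most $e$ if $e_0\le1/C_1$, so the estimate can be applied $J$ times.

The errors of the iterates do not increase. Every evaluated point has between one half and three halves of the error of the current iterate. Hence (1.3) never holds when $C_0\ge3$. □

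### 3.2. An algebraic lemma

The upper bound rests on the following idea. Once the error is small, the Hessian near the solution can still be perturbed slightly without changing any earlier answer. A state of $S$ numbers fixes at most $S$ components of the new Hessian, and only to the accuracy of that perturbation. Every later digit of progress uses up one digit in each of many components. We make this count exact with power series in $\varepsilon$.

A semialgebraic function of $\varepsilon$ has a convergent Puiseux expansion at $0^+$ [1]. Any finitely many such germs therefore lie in a field

$$\mathbb K=\mathbb R((\varepsilon^{1/d})),\qquad\text{with subring}\qquad\mathcal O=\mathbb R[[\varepsilon^{1/d}]].$$

Let $\operatorname{val}y$ be the least exponent occurring in a scalar or vector $y$, with $\operatorname{val}0=\infty$. For an $\mathcal O$-module $V$ put $\operatorname{len}V=d^{-1}\dim_{\mathbb R}V$, so that $\operatorname{len}(\mathcal O/\varepsilon^j\mathcal O)=j$.

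A nonzero sum of squares has a square root in $\mathbb K$. Hence every subspace of $\mathbb K^n$ has an orthonormal basis. Its entries lie in $\mathcal O$, and its constant terms are orthonormal in $\mathbb R^n$. In particular, orthogonal projectors have entries in $\mathcal O$.

Let $k_0\subset\mathbb R$ be a countable field containing the coefficients of the polynomials that define the method. We shall choose real *parameters* that are algebraically independent over $k_0$. Such choices exist in every open set. We use two facts.

**(F1)** For each parameter $\omega$ there is a derivation $\partial_\omega$ of $\mathbb K$ with $\partial_\omega\omega=1$ that annihilates $k_0$, $\varepsilon$ and the other parameters. Every $\mathcal O$-linear combination $D$ of these derivations satisfies $\operatorname{val}Dy\ge\operatorname{val}y$.

Indeed, extend the parameters to a transcendence basis of $\mathbb R$ over $k_0$. Extend the partial derivative with respect to $\omega$ to $\mathbb R$, and apply it to each coefficient of a series.

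**(F2)** If $\psi$ is a semialgebraic function defined over $k_0$ and $y$ is a vector of semialgebraic germs, then $\psi(y)$ is algebraic over $k_0(y)$. In particular, $Dy=0$ implies $D\psi(y)=0$.

Indeed, at each point of the graph of $\psi$, some defining polynomial vanishes without vanishing identically in the last variable. Otherwise the graph would contain a vertical segment. Along the germ $y$, the same polynomial serves for all small $\varepsilon$. Finally, in characteristic zero a derivation that vanishes on a field vanishes on all elements algebraic over it.

Let $\Sigma$ be the module of symmetric $n\times n$ matrices over $\mathcal O$. Fix a submodule $\Lambda$ with $\varepsilon^b\Sigma\subset\Lambda\subset\Sigma$, where $b>0$ lies in $d^{-1}\mathbb Z$. For a subspace $Q\subset\mathbb K^n$ define

$$\Sigma(Q)=\{Y\in\Sigma:YQ=0\},\qquad\Lambda(Q)=\Lambda\cap\Sigma(Q),\qquad\Phi(Q)=\operatorname{len}\big(\Sigma(Q)/\Lambda(Q)\big).$$

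In the application, $\Lambda$ consists of variations of the Hessian that leave the state unchanged. The number $\Phi(Q)$ measures the stored information not yet accounted for by products in the directions of $Q$.

For $Q\subset Q'$ the isomorphism theorem gives

$$\Phi(Q)-\Phi(Q')=\operatorname{len}\frac{\Sigma(Q)}{\Lambda(Q)+\Sigma(Q')}\ge0. \tag{3.1}$$

**Lemma 3.3.** *Let $H\in\Sigma$ have a positive definite constant term. Let $Q\subset Q'\ne\mathbb K^n$ with $\dim Q'/Q\le1$, and let $P,P'$ be the orthogonal projectors onto $Q^\perp,Q'^\perp$. Let $v\in\mathbb K^n$ with $h=\operatorname{val}Pv<\infty$. Suppose that, for some positive $j\in d^{-1}\mathbb Z$,*

$$\operatorname{val}P'v\ge h+j,\qquad\operatorname{val}(P'H^{-1}Yv)\ge h+j\quad\text{for all }Y\in\Lambda(Q).$$

*Then $j\le b$ and $\Phi(Q)-\Phi(Q')\ge j\,(n-\dim Q')$.*

**Proof.** We have $Q'\ne Q$, so $Q'=Q\oplus\mathbb Kw$ for a unit vector $w\perp Q$. Then $Pv=\alpha w+P'v$ with $\operatorname{val}\alpha=h$.

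Let $V=Q'^\perp\cap\mathcal O^n$, a free module of rank $n-\dim Q'$. The matrix $H^{-1}$ has entries in $\mathcal O$, so we can define an $\mathcal O$-linear map

$$\pi:\Sigma(Q)\to V/\varepsilon^jV,\qquad\pi(Y)=P'H^{-1}Yw.$$

It vanishes on $\Sigma(Q')$. For $Y\in\Lambda(Q)$ we have $Yv=YPv$, and so

$$\alpha P'H^{-1}Yw=P'H^{-1}Yv-P'H^{-1}YP'v.$$

The right side has valuation at least $h+j$. Hence $\pi$ also vanishes on $\Lambda(Q)$.

For $y\in V$, the matrix $Y=wy^T+yw^T$ lies in $\Sigma(Q)$ and satisfies $Yw=y$. Moreover $P'H^{-1}$ is an automorphism of $V$, because its matrix in an orthonormal basis has a positive definite constant term. Thus $\pi$ is onto, and (3.1) gives the inequality for $\Phi$.

Since $\varepsilon^b\Sigma(Q)\subset\Lambda(Q)$, multiplication by $\varepsilon^b$ annihilates $V/\varepsilon^jV$. As $V\ne0$, this gives $j\le b$. □

### 3.3. A bound for all schemes

**Theorem 3.4.** *Suppose that a scheme with $N$ evaluations and storage $S$ has order $p$ with at most $\nu$ returns. Then, for every integer $1\le T\le n-1$,*

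$$p\le\big[(r+1)(1+L)\big]^{\lceil N/T\rceil},\qquad L=\min\Big\{T,\ \frac{S+\nu(n+1)}{n-T}\Big\}. \tag{3.2}$$

**Proof.** Take $x_0=0$ and put $a_i=[(r+1)(1+L)]^i$. Choose a real symmetric matrix $A_0$ with eigenvalues in $(1,\kappa)$. Its entries on and above the diagonal are the first parameters.

For each $i$ we construct a family of $C^r$ functions $f=f(\cdot,\varepsilon)$ with the following properties for small $\varepsilon$.

(a) The function $f$ is semialgebraic over $k_0$ in $x$, $\varepsilon$ and finitely many parameters, and it is affine in $A_0$. The derivatives of orders $2,\dots,r$ of $f(x)-\frac12x^TA_0x$ tend to zero uniformly as $\varepsilon\to0$.

(b) On the ball $\|x-x^*\|\le\varepsilon^{a_i}$, the function $f$ equals

$$\varphi(x)=f^*+\tfrac12(x-x^*)^TA(x-x^*).$$

The entries of $f^*$, $x^*$ and $A-A_0$ are finite sums of positive rational powers of $\varepsilon$. Their coefficients are rational numbers or parameters other than those of $A_0$. Also $\|x^*\|=\varepsilon/2+o(\varepsilon)$.

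(c) The run of the scheme on $f$ satisfies $\operatorname{val}(x_k-x^*)\le a_i$ for $k\le\min\{iT,N\}$.

By (a) and (b), $f\in\mathcal F$, its minimizer is $x^*$, and $\|x_0-x^*\|\le\varepsilon$ for small $\varepsilon$. So (c) with $i=\lceil N/T\rceil$ proves the theorem.

For $i=0$ take $f=\varphi$ with $f^*=0$, $A=A_0$ and $x^*=(\varepsilon/2,0,\dots,0)^T$. We now pass from $i$ to $i+1$.

*The perturbation.* Put $b=(r+1)a_i$. Choose new parameters forming a symmetric matrix $E$, a vector $v$ and a scalar $\gamma$. Define

$$H=A+\varepsilon^bE,\qquad x^+=x^*+\varepsilon^bv,\qquad\varphi^+(x)=f^*+\varepsilon^b\gamma+\tfrac12(x-x^+)^TH(x-x^+).$$

Let $\chi$ be a $C^r$ function, piecewise polynomial in $\|x\|^2$ over $\mathbb Q$, which equals one for $\|x\|\le1$ and zero for $\|x\|\ge2$. For rational $a\in(a_i,b/r)$ set

$$f^+(x)=f(x)+\chi\big(\varepsilon^{-a}(x-x^*)\big)\big(\varphi^+(x)-\varphi(x)\big).$$

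The coefficients of $\varphi^+-\varphi$ are $O(\varepsilon^b)$. Hence the derivatives of the added term, up to order $r$, are $O(\varepsilon^{b-ra})$. More precisely, $f^+=\varphi^+$ within distance $\varepsilon^a$ of $x^*$, and $f^+=f$ beyond distance $2\varepsilon^a$. Thus $f^+$ satisfies (a) and (b) for $i+1$, with minimizer $x^+$.

Call a point $x_k$ of the run on $f^+$ *inner* if $\operatorname{val}(x_k-x^*)>a$, and *outer* if this valuation is less than $a$. We can choose $a$ so that every point is inner or outer. Indeed, suppose that the germs of the run up to $x_k$ are the same for all $a$ in an open interval. Pass to a subinterval that omits $\operatorname{val}(x_k-x^*)$. On it, the answer at $x_k$ is always that of $\varphi^+$ or always that of $f$. The next state and point are therefore independent of $a$, and we can continue up to $k=N$.

Every outer point satisfies $\operatorname{val}(x_k-x^+)<a<a_{i+1}$. So (c) holds if there is no inner point. Otherwise let $x_k$ be the first inner point. The runs on $f$ and $f^+$ agree up to and including $z_k$ and $x_k$. Consequently $k>iT$, and by (F2) the derivations belonging to the new parameters annihilate $z_k$.

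For $1\le t\le T$ put $w_t=x_{k+t-1}-x^*$, with $w_t=0$ if $k+t-1>N$. Let $Q_t=\operatorname{span}(w_1,\dots,w_t)$ and $Q_0=\{0\}$. Let $P_t$ be the orthogonal projector onto $Q_t^\perp$, and put

$$h_t=\operatorname{val}P_tv.$$

The sequence $h_t$ is nondecreasing and $h_0=0$. We shall show that $h_T\le bL$.

*The module $\Lambda$.* Every outer evaluation point among $x_k,\dots,x_{k+T-1}$ is a return for small $\varepsilon$. There are therefore at most $\nu$ of them. By (a), the answer at such a point $x$ has the form

$$F_0(x)+\sum_{j\le l}(A_0)_{jl}F_{jl}(x)\in\mathbb K^{n+1}.$$

Here $F_0$ and the $F_{jl}$ are semialgebraic in $x$, $\varepsilon$ and the old parameters other than those of $A_0$.

Write $\partial_{jl}$ for the derivation belonging to $(A_0)_{jl}$. Let $\mathcal E$ consist of the matrices $Y'\in\Sigma$ such that

$$\sum_{j\le l}Y'_{jl}\,\partial_{jl}z_k=0,\qquad\sum_{j\le l}Y'_{jl}F_{jl}(x)=0\quad\text{at each of these outer points }x. \tag{3.3}$$

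These are at most $S'=S+\nu(n+1)$ linear equations over $\mathbb K$. Thus $\Sigma/\mathcal E$ is finitely generated and torsion-free, hence free, of rank at most $S'$. For $\Lambda=\mathcal E+\varepsilon^b\Sigma$ we obtain

$$\Phi(Q_0)\le bS'. \tag{3.4}$$

*Variations that the scheme cannot detect.* Fix $t$ and $Y\in\Lambda(Q_{t-1})$. Write $Y=Y'+\varepsilon^bY''$ with $Y'\in\mathcal E$ and $Y''\in\Sigma$. Let $D$ be the $\mathcal O$-linear combination of the derivations belonging to $A_0,E,v,\gamma$ determined by

$$DA_0=Y',\qquad DE=Y'',\qquad Dv=-H^{-1}Yv,\qquad D\gamma=\tfrac12\varepsilon^bv^TYv.$$

By (b) and (3.3), $D$ annihilates $f^*$, $x^*$ and $z_k$. Furthermore,

$$DH=Y,\qquad D(Hv)=0,\qquad D\varphi^+(x^*)=\varepsilon^bD\gamma-\tfrac12\varepsilon^{2b}v^TYv=0.$$

We claim that $Dw_1=\dots=Dw_t=0$. Suppose that $Dz_{k+s-1}=0$, which is true for $s=1$. Then $Dw_s=0$ by (F2). If $s<t$ and $k+s-1<N$, consider the answer at $x_{k+s-1}$.

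If that point is outer, $D$ annihilates the answer by (F2) and (3.3). If it is inner, the value and the gradient are

$$\varphi^+(x^*)-\varepsilon^b(Hv)^Tw_s+\tfrac12w_s^THw_s,\qquad Hw_s-\varepsilon^bHv.$$

Both are annihilated by $D$, because $Yw_s=0$. In either case (F2) gives $Dz_{k+s}=0$, and the claim follows by induction.

The entries of $P_t$ are rational functions of $w_1,\dots,w_t$, so $DP_t=0$. By (F1),

$$\operatorname{val}(P_tH^{-1}Yv)=\operatorname{val}D(P_tv)\ge h_t\qquad\text{for all }Y\in\Lambda(Q_{t-1}). \tag{3.5}$$

*The count.* Suppose that $h_{t-1}$ is finite. By (3.5), Lemma 3.3 applies to $Q_{t-1}\subset Q_t$ with every positive $j\le h_t-h_{t-1}$ in $d^{-1}\mathbb Z$. Hence $h_t\le h_{t-1}+b$ and

$$(n-T)(h_t-h_{t-1})\le\Phi(Q_{t-1})-\Phi(Q_t).$$

When $h_t=h_{t-1}$, the last inequality follows from (3.1). Summing both inequalities over $t$ and using (3.4), we obtain $h_T\le bL$.

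Finally, $P_T(x_{k+t-1}-x^+)=-\varepsilon^bP_Tv$ whenever $t\le T$ and $k+t-1\le N$. Therefore

$$\operatorname{val}(x_{k+t-1}-x^+)\le b+h_T\le a_{i+1}.$$

All points before $x_k$ are outer, and $k+T-1\ge(i+1)T$. This proves (c) for $i+1$. □

**Proof of Theorem 1.1.** For the lower bound, run Algorithm LKN with $\ell=m-6\ge m/4$ and $J=\lceil\ell/\ln m\rceil$. Then $2q-1\le3n/\ell$ and $J+1\le m$. Theorem 3.2 gives

$$\ln\rho(n,m)\ge\frac{\ln(J+1)}{1+3J/\ell}\ge\ln(J+1)-\frac{3J}{\ell}\ln m\ge\ln\frac{m}{4\ln m}-3-\frac{12\ln m}{m}.$$

For the upper bound, apply Theorem 3.4 with $S=mn$, $\nu=m$ and $T=n-\lfloor n/\ln m\rfloor$. Then $n-T\ge n/(2\ln m)$, so $1+L\le7m\ln m$. Also $T\ge n(1-1/\ln m)$. Hence

$$\ln\rho(n,m)\le\Big(1+\frac1{\ln m-1}\Big)\ln\big(7(r+1)m\ln m\big)\le\ln(m\ln m)+\ln C,$$

where $C$ depends only on $r$. □

### 3.4. Quadratic functions

**Proof of Theorem 1.2.** Let $k=\lfloor n/(N+1)\rfloor$. Choose real $H,v_1,\dots,v_k$ whose independent entries are parameters, with the eigenvalues of $H$ in $(1,\kappa)$. Run the procedure on $b_j=Hv_j$ for $j=1,\dots,k$.

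For each run, list its $N$ query vectors followed by its output $v_j$. Concatenate these lists as $w_1,w_2,\dots$, and define $Q_t$ and $P_t$ as before. All these objects are real. We regard them as constant series, with $d=1$.

For a real symmetric matrix $Y$, let $D_Y$ be the combination of the parameter derivations with

$$D_YH=Y,\qquad D_Yv_j=-H^{-1}Yv_j\quad(1\le j\le k).$$

Then $D_Yb_j=0$ for every $j$. The real space $\Lambda_0=\{Y:D_Yz(H)=0\}$ has codimension at most $S$. Take $\Lambda=\Lambda_0+\varepsilon\Sigma$, so that $\Phi(Q_0)\le S$.

If $Y\in\Lambda_0$ and $YQ_{t-1}=0$, induction with (F2) shows that $D_Y$ annihilates $w_1,\dots,w_t$. It therefore annihilates $P_t$.

Fix $j$ and put $s=(j-1)(N+1)<n$. The derivations belonging to $v_j$ annihilate $P_s$. If $P_sv_j$ were zero, applying them would give $P_s=0$, which is impossible. So the first index $t$ with $v_j\in Q_t$ satisfies $s<t\le j(N+1)$.

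Let $Y\in\Lambda(Q_{t-1})$ have constant term $Y_0$. Then $Y_0\in\Lambda_0$ and $Y_0Q_{t-1}=0$. Hence

$$P_tH^{-1}Y_0v_j=-D_{Y_0}(P_tv_j)=0,$$

and so $\operatorname{val}(P_tH^{-1}Yv_j)\ge1$. Since $\operatorname{val}P_{t-1}v_j=0$, Lemma 3.3 yields

$$\Phi(Q_{t-1})-\Phi(Q_t)\ge n-j(N+1).$$

Different runs give different indices $t$. Summing and using (3.1), we find

$$S\ge\sum_{j\ge1}\max\{n-j(N+1),0\}\ge\frac{n^2}{2(N+1)}-\frac n2.$$

The second inequality is the trapezoidal bound for a convex function. This proves (1.5).

For the converse, put $\ell=\lfloor S/n\rfloor-2\ge S/(4n)$. Let $z(H)$ be the table of Algorithm LKN, formed with the exact products $\Pi(y)=WHWy$. By Lemma 3.1 and the calculation in Theorem 3.2, Steps 2–4 with $g=-b$ give $Wd_0=H^{-1}b$ exactly. They use $N=2q-2$ products, and $N+1\le3n/\ell\le12n^2/S$. □

## 4. Numerical values and concluding remarks

If $\ell$ divides $n$, a cycle of Algorithm LKN takes fewer than $n(1+2J/\ell)$ evaluations. Its order per $n$ evaluations therefore exceeds $(J+1)^{1/(1+2J/\ell)}$. Table 1 lists some values of this expression, rounded down. They are to be compared with the order two of restarted conjugate gradients. They come from Theorem 3.2 and are not experimental results.

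**Table 1.** Guaranteed order of Algorithm LKN per $n$ evaluations.

| Krylov vectors kept, $\ell$ | Steps per cycle, $J$ | Order per $n$ evaluations |
|---|---|---|
| 10 | 5 | 2.44 |
| 20 | 7 | 3.39 |
| 100 | 22 | 8.82 |
| 1000 | 130 | 47.9 |

The results concern exact real arithmetic, and order is measured as the initial error tends to zero. Because of the scaling $W$ and the monomial Krylov basis, the constant $C_1$ in our proof grows rapidly with $n$. We make no claim of practical efficiency for the algorithm in this form.

Two questions remain open. The bounds in (1.4) differ by a factor of order $(\ln m)^2$. We also do not know whether a method that returns to distant points at most of its evaluations can exceed the upper bound in (1.4). For such methods, with any storage, Theorem 3.4 still limits the order per $n$ evaluations to $O(n)$.
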